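# WORST-CASE LIMITS OF THE DUAL ALGORITHM FOR THE ONE-MACHINE SCHEDULING PROBLEM

Claude

*Autonomous unpublished manuscript*

A worst-case analysis is given of Fisher's Lagrangian bound for scheduling $n$ jobs on one machine to minimize total tardiness. The optimal value is at most $n$ times the bound. The ratio can be $n-O(\log n)$, even with optimal multipliers and every precedence relation that Emmons' rules supply. The main result determines how much branching is needed to reduce this ratio to $\rho$. Nodes may impose arbitrary time windows and precedence constraints, Emmons' rules are applied at the root, and fathoming is by the dual bound. For large $n$ and $2\le\rho\le4\sqrt n$, the smallest tree which proves a lower bound of $1/\rho$ times the optimal value has $\exp\Theta(n\log\rho/\rho^2)$ leaves in the worst case. In particular, the best ratio guaranteed by such trees of polynomial size has order $\sqrt n$, and $n+1$ leaves attain this order. All the examples have unit weights and polynomially bounded data.

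## 1. Introduction

In the one-machine scheduling problem, $n$ jobs with positive integer process times and nonnegative integer due dates are to be sequenced so that their total tardiness is least. We denote the optimal value by $z$. Fisher [12] bounded $z$ from below by pricing each period of machine time, while keeping precedence relations derived by Emmons [10] as constraints. On 75 problems of up to 50 jobs this bound averaged 99.6% of $z$, and little branching was needed. Lawler subsequently gave a pseudopolynomial algorithm [17] and an approximation scheme [18], and Du and Leung [9] proved the problem NP-hard. These results do not say how accurate the dual bound is, with or without branching.

We first show that the worst ratio of $z$ to the dual bound lies between $n-O(\log n)$ and $n$. Asymptotically, the bound thus guarantees no more than the maximum tardiness of the earliest due date sequence. The same construction forces Fisher's complete algorithm, dominance test included, to branch at $2^{n-\rho-O(\log n)}$ nodes before its lower bound reaches $z/\rho$.

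We then ask how far a better branching scheme could improve matters. A node may impose any time windows and precedence constraints, Emmons' rules are applied at the root, and nodes are fathomed by the exact dual value. Let $N(n,\rho)$ be the worst-case number of leaves needed to prove the bound $z/\rho$. For large $n$ we prove

$$
N(n,\rho)=
\begin{cases}
\exp\Theta\left(n\log\rho/\rho^2\right), & 2\le\rho\le4\sqrt n,\\[2pt]
\Theta(n), & 4\sqrt n\le\rho\le n/(100\log n).
\end{cases}
\tag{1.1}
$$

A tree of linear size therefore lowers the ratio from about $n$ to $O(\sqrt n)$, and no tree of polynomial size guarantees a smaller order. The upper bound uses only binary branching on starting times. The lower bound holds for every covering of the schedules by nodes of the stated form, whether or not it comes from a tree.

Without precedence relations, Fisher's bound is the value of the time-indexed linear program. Pan and Shi [19] showed that this value equals the best transportation bound. The closest work on gaps concerns a weaker covering relaxation. Cheung, Mestre, Shmoys and Verschae [5] note that its gap is unbounded for general costs, and reduce the gap to at most 4 with the knapsack-cover inequalities of [4]. Kurpisz, Leppänen and Mastrolilli [16] prove Lasserre lower bounds for it when the cost is the number of tardy jobs. Our examples use the effect familiar from that work, in which a small fraction of a large job removes a small excess. Here it must be produced with unweighted tardiness and exact use of every period, and it must survive Emmons' rules.

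Exponential lower bounds for enumeration trees go back to Jeroslow [15] and Chvátal [6]. Later ones include [2], [7] and [8], the last for a problem solvable by dynamic programming. From this literature we take the use of many copies of one example, and the method of limiting the number of solutions in a leaf. Benadè and Hooker [3] study the smallest tree which proves a given bound. Encz, Mastrolilli and Vercesi [11] show that trees of polynomial size give approximation schemes for certain knapsack and makespan problems. By (1.1), the trees considered here cannot do so for total tardiness. We know of no earlier determination of the worst ratio of Fisher's bound, or of its dependence on tree size.

Section 2 gives definitions and a way of controlling Emmons' rules. Section 3 treats the bound before branching, and Fisher's own algorithm. Sections 4 and 5 prove the upper and lower bounds in (1.1). Logarithms are to base 2.

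## 2. The dual problem and the sequencing rules

Job $j$ has process time $p_j$ and due date $d_j$, and $T=\sum_jp_j$. A *start vector* is an integer vector $x$ with $0\le x_j\le T-p_j$. Write $y^+=\max(y,0)$, and let

$$f_j(x)=(x_j+p_j-d_j)^+,\qquad f(x)=\sum_j f_j(x).$$

Let $g_t(x)$ be the number of jobs in process during $[t-1,t]$. A *schedule* is a start vector with $g_t(x)=1$ for $t=1,\dots,T$.

A *region* is a set of start vectors defined by windows $a_j\le x_j\le b_j$ and by any collection of precedence constraints $x_k\ge x_j+p_j$. The dual bound of a region $R$ is

$$w(R)=\sup_u\ \min_{x\in R}\Big(f(x)+\sum_{t=1}^Tu_t\,(g_t(x)-1)\Big).$$

For a random start vector we call $\mathbb E\,g_t(x)$ the *load* in period $t$. The distribution is *balanced* if every load is 1, and its *cost* is $\mathbb E f(x)$. The following is the usual primal description of a Lagrangian bound [13].

**Lemma 2.1.** *The value $w(R)$ is the least cost of a balanced distribution on $R$, and is $+\infty$ if there is none.*

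**Proof.** The value $w(R)$ is obtained by maximizing $v-\sum_tu_t$ subject to $v\le f(x)+\sum_tu_tg_t(x)$ for all $x\in R$. This linear program is finite and feasible. Its dual minimizes cost over the balanced distributions on $R$. ∎

For a strict partial order $\prec$ on the jobs, let

$$E_j=p_j+\sum_{i\prec j}p_i,\qquad \Lambda_j=T-\sum_{i\succ j}p_i .$$

Emmons' rules, in the form of [12, Theorem 2.1], place $j$ before $k$ if one of the following tests is passed:

$$p_j\le p_k,\quad d_j\le\max(E_k,d_k);\tag{2.1}$$

$$p_j>p_k,\quad d_j\le d_k,\quad d_k+p_k\ge\Lambda_j;\tag{2.2}$$

$$d_k\ge\Lambda_j.\tag{2.3}$$

An *Emmons order* is any order obtained from the empty one by repeatedly adding an incomparable pair which passes a test and taking the transitive closure.

Let $X(\prec)$ be the region defined by $E_j\le x_j+p_j\le\Lambda_j$ and all the precedence constraints of $\prec$. Fisher uses these windows for an Emmons order, but keeps only a forest of the constraints. His bound is therefore at most $w(X(\prec))$. He also reduces the problem by removing jobs which the rules place first or last.

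A *$\rho$-certificate* is a family of regions, each with $w(R)\ge z/\rho$, whose union contains all the schedules consistent with some one Emmons order. The leaves of any tree of the kind described in Section 1 form such a family. Formally, $N(n,\rho)$ is the maximum over $n$-job problems of the least size of a $\rho$-certificate.

To handle all Emmons orders together, call $\prec$ *closed* if every pair $j\ne k$ which passes a test under $\prec$ already satisfies $j\prec k$. A *block* is a problem with $0<d_j\le T$ for all $j$. To *concatenate* a list of blocks, we increase each due date by the total process time of the earlier blocks.

**Lemma 2.2.**

(a) *Every Emmons order is contained in every closed order.*

(b) *Suppose $p_1>\dots>p_n$ and $d_1<\dots<d_n$, and that $p_j\le d_j$ and $d_j+p_j<T$ for all $j$. Then the empty order is closed.*

(c) *Given a closed order on each of several blocks, a closed order on their concatenation is obtained by also placing each block before all later ones.*

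**Proof.** (a) Enlarging an order cannot decrease $E_k$ or increase $\Lambda_j$. A test passed under a suborder of a closed order is thus passed under the closed order. The claim follows by induction on the pairs added.

(b) Since $\Lambda_j=T$, tests (2.2) and (2.3) fail. Since $E_k=p_k\le d_k$, test (2.1) requires $p_j\le p_k$ and $d_j\le d_k$, which is impossible for $j\ne k$.

(c) Within a block, $d_j$, $E_j$ and $\Lambda_j$ are all shifted by the same amount, so the tests are unchanged. Suppose the block of $j$ begins at time $\tau$ and $k$ lies in an earlier block. Then $d_j>\tau$ and $\Lambda_j>\tau$, while $d_k\le\tau$ and $E_k\le\tau$. All three tests fail. ∎

Let $P(t)$ be the total process time of the jobs with $d_j\le t$. Call a real time $t\ge0$ *overloaded* if $P(t)>t$. An overloaded time of a block remains overloaded, after shifting, in any concatenation.

**Lemma 2.3.** *The optimal value $z$ is at least the measure of the set of overloaded times.*

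**Proof.** The tardiness of a schedule is the integral over $t$ of the number of jobs with $d_j\le t<x_j+p_j$. At an overloaded time this number is positive. ∎

## 3. Worst case of the dual bound

We begin with the upper limit on the ratio. It rests on the comparison with the earliest due date sequence that is used in [18].

**Lemma 3.1.** *Every region $R$ satisfies $z\le n\,w(R)$.*

**Proof.** Take a balanced distribution and consider the jobs due by time $d_k$. Their expected processing before $d_k$ is at most $d_k$, and their processing after $d_k$ is at most $f(x)$. Hence $P(d_k)-d_k\le\mathbb Ef(x)$. In the earliest due date sequence job $k$ is complete by time $P(d_k)$, so its tardiness is at most $\mathbb Ef(x)$. Now sum over $k$ and apply Lemma 2.1. ∎

A node of Fisher's tree is an ordered set $K$ of jobs to be performed last. Let $X_K(\prec)$ be the part of $X(\prec)$ in which these jobs occupy their prescribed positions and all other jobs finish before them. The empty set $K$ gives the root.

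**Theorem 3.2.** *Let $n$ and $r\ge4$ be integers with $\rho=n-r-72\log n\ge1$. There is an $n$-job problem with $T=n^{O(1)}$, containing $r$ distinguished jobs, such that the following hold for every Emmons order $\prec$.*

(a) *No job is first or last in $\prec$, and the distinguished jobs have no successors.*

(b) *$\lceil w(X_K(\prec))\rceil<z/\rho$ for every ordered set $K$ of distinguished jobs.*

*In particular, with $r=4$ the ratio at the root exceeds $n-72\log n-4$.*

**Proof.** *Construction.* Let $\kappa$ be the least integer for which $\Delta=16(2^\kappa-1)\ge n^4$. Then $\kappa\le4\log n-2$. Set

$$q=3\kappa,\qquad F=48(2^q-1),\qquad L=F+\Delta,\qquad m=n-r-6q-2 .$$

Then $m>\rho+4$, and $L/\Delta=3(4^\kappa+2^\kappa+1)+1$ is an integer greater than $n^2$.

The first block has length $T_1=2L+m\Delta$ and consists of the following jobs.

| Jobs | Process time $p$ | Due date |
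|---|---|---|
| large job | $L$ | $L$ |
| job $0$ | $\Delta$ | $L+1$ |
| job $h$, $1\le h\le m$ | $\Delta$ | $L+h\Delta$ |
| $6q$ fillers | $8\cdot2^i\pm c$, for $0\le i<q$ and $c=1,2,3$ | $T_1-p-1$ |

The fillers have distinct process times, each less than $L/4$, with sum $F$.

The second block consists of the distinguished jobs, with $p_j=2r-j$ and $d_j=2r+j$ for $j=1,\dots,r$. Its length is $r(3r-1)/2>4r$, so its empty order is closed by Lemma 2.2(b).

*Sequencing rules.* In the first block let $0\prec^*1\prec^*\dots\prec^*m$, and let these jobs precede every filler. We show that $\prec^*$ is closed.

Every job has $E_k\le d_k$, so (2.1) requires $p_j\le p_k$ and $d_j\le d_k$. The large job is in no such pair, since it has strictly the greatest process time and strictly the least due date. Two fillers do not form such a pair. For all remaining pairs, $d_j\le d_k$ implies $j\prec^*k$.

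If $j$ is the large job or a filler, then $\Lambda_j=T_1>d_k+p_k$ for every $k$, so (2.2) and (2.3) fail. If $j\in\{0,\dots,m\}$, then $\Lambda_j=L+(j+1)\Delta>d_j$. Either test then implies $d_k\ge d_j$, and hence $j\prec^*k$.

Extend $\prec^*$ to the concatenation by Lemma 2.2(c). It has two minimal elements, and all distinguished jobs are maximal. Lemma 2.2(a) now gives part (a), and shows that part (b) need only be proved for $\prec^*$.

*Optimal value.* For $1\le h\le m$ and $L+h\Delta\le t<L+(h+1)\Delta$ we have $P(t)\ge L+(h+1)\Delta>t$. By Lemma 2.3, $z\ge m\Delta$.

*A balanced distribution.* Put $\varepsilon=\Delta/L$. Start job $0$ at a time uniform on $\{0,\Delta,\dots,L-\Delta\}$. Start job $h\ge1$ at $L+(h-1)\Delta$. Start the large job at $0$ with probability $1-\varepsilon$, and at $T_1-L$ otherwise. The load is now 1 on $[0,T_1-L]$. The fillers must supply the load $1-\varepsilon=F/L$ on $[T_1-L,T_1]$.

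Join the fillers of lengths $8\cdot2^i+c$ and $8\cdot2^i-c$ into a *bundle*, processed consecutively with the longer job first. There are three bundles of each length $16\cdot2^i$. Let

$$\nu=3L/F>3,\qquad y_i=\nu(2^{q-i}-1),\quad i=0,\dots,q .$$

The values $y_0=L/16$ and $y_q=0$ are integers. Round each $y_i$ up or down at random to an integer $Y_i$ with mean $y_i$, and put $M_i=Y_i-2Y_{i+1}$ for $i<q$. Then

$$\mathbb EM_i=\nu,\qquad M_i>\nu-3>0,\qquad\sum_{i<q}16\cdot2^iM_i=L .$$

We may therefore tile $[T_1-L,T_1]$ with $M_i\ge1$ intervals of each length $16\cdot2^i$, longest first. Start each bundle of length $16\cdot2^i$ at time $s$ with probability

$$\nu^{-1}\Pr(\text{a tile of this length starts at }s).$$

These probabilities sum to 1 because $\mathbb EM_i=\nu$. Every period lies in exactly one tile, so the bundles together give the load $3/\nu=F/L$.

Finally, process the distinguished jobs after time $T_1$, in a fixed sequence which agrees with $K$. The resulting distribution is balanced. It satisfies the windows and precedence constraints of $X_K(\prec^*)$.

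*Cost.* Jobs $0,\dots,m$ are on time. The large job contributes
$$\varepsilon(L+m\Delta)=\Delta+m\Delta^2/L\le\Delta+\Delta/n .$$
A tile of length $16\cdot2^i$ ends by $T_1-16(2^i-1)$, so a filler in it has tardiness at most $(20-8\cdot2^i)^+$. The fillers thus contribute at most $6(12+4)=96$. The distinguished jobs contribute at most $2r^3\le2\Delta/n$. Since $97\le\Delta/n$,

$$\rho\,\lceil w(X_K(\prec^*))\rceil\le\rho\Delta(1+4/n)\le(\rho+4)\Delta<m\Delta\le z .\qquad∎$$

Fisher's algorithm branches by adding to $K$ any job whose successors in his forest all lie in $K$. It fathoms a node in three ways: by bound, by finding a feasible Lagrangian solution, or by dominance among nodes which contain the same jobs. The dominance test retains at least one node for each set of jobs which has occurred.

**Corollary 3.3.** *On the problem of Theorem 3.2, Fisher's algorithm branches at $2^r$ or more nodes before all its remaining nodes have bounds of at least $z/\rho$. This holds for all multipliers, incumbent schedules and node selection rules.*

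**Proof.** Consider a moment at which all remaining nodes have such bounds. A node consisting of distinguished jobs has bound less than $z/\rho\le z$, even after rounding up. It is therefore not a remaining node, and it was not fathomed by bound. Nor was its Lagrangian solution feasible, since that solution would be a schedule of value less than $z$. So, if it was created, it was either dominated or branched upon.

Hence, for each set of distinguished jobs which has occurred, some node with that set has been branched upon. By Theorem 3.2(a), its children include every extension by one more distinguished job. By induction from the empty set, all $2^r$ sets have occurred. ∎

## 4. A branching scheme

The gap in Section 3 is caused by a job which is very late with small probability. We now show that the gap is smaller when the range of each job's tardiness is limited. The rounding uses an independent random quantile for each job, as in [14], together with the scaling of probabilities customary for covering problems (see [1]). We do not try to remove all the overload which remains. Instead we bound its expectation.

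**Lemma 4.1.** *Let $x$ have a balanced distribution. Let $d'_j$ and $\theta>0$ be real numbers such that $x_j+p_j\le d'_j+\theta$ always holds, and let $v=\mathbb E\sum_j(x_j+p_j-d'_j)^+$. Then some schedule has total tardiness at most $3\sqrt{n\theta v}$ with respect to the due dates $d'_j$.*

**Proof.** Fix $0<\alpha\le1/2$ and let $q_j(t)=\Pr(x_j+p_j>t)$. Choose $U_1,\dots,U_n$ independently and uniformly from $(0,\alpha)$, and set

$$D_j=\min\{t\ge d'_j:\ q_j(t)\le U_j\}.$$

Note that $D_j\ge p_j>0$. For $t\ge d'_j$ we have $\Pr(D_j>t)=\min(1,q_j(t)/\alpha)$. Integration over $t$ gives

$$\sum_j\mathbb E(D_j-d'_j)\le v/\alpha.\tag{4.1}$$

Sequence the jobs in nondecreasing order of $D_j$, and let $C_k$ be the completion time of job $k$. Fix $k$, condition on $U_k$, and write $t=D_k$. The set

$$J=\{j:\ d'_j\le t,\ q_j(t)<\alpha\}$$

is now fixed. It contains every job with $D_j\le t$, including $k$. Put $r_j=\min(p_j,\theta)$ and

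$$\mu=\sum_{j\in J\setminus\{k\}}r_jq_j(t),\qquad S=\sum_{j\in J\setminus\{k\}}r_j\mathbf 1[D_j>t].$$

Under $x$, a job $j\in J$ receives at most $r_j$ units of processing after time $t$, and none unless $x_j+p_j>t$. The expected total processing before $t$ is at most $t$. Hence

$$\sum_{j\in J}p_j\le t+\mu+r_kq_k(t)\le t+\mu+\alpha\theta .$$

Jobs with $D_j>t$ follow $k$ in the sequence, so

$$C_k\le\sum_{j\in J}p_j-S\le D_k+\alpha\theta+(\mu-S)^+.\tag{4.2}$$

The terms of $S$ are independent, $\mathbb ES=\mu/\alpha$, and $\operatorname{Var}S\le\theta\mu/\alpha$. Suppose $\mu>0$. Since $2\alpha\le1$ and $S\ge0$, we have $(\mu-S)^+\le\mu(1-\alpha S/\mu)^2$. Therefore

$$\mathbb E(\mu-S)^+\le\frac{\alpha^2}{\mu}\operatorname{Var}S\le\alpha\theta .$$

The bound $\alpha\theta$ also holds when $\mu=0$. By (4.1) and (4.2), the expected total tardiness is at most $v/\alpha+2n\alpha\theta$.

If $v>0$, take $\alpha=\frac12\sqrt{v/(n\theta)}$, which is allowed because $v\le n\theta$. If $v=0$, let $\alpha$ tend to 0. ∎

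The following scheme limits the ranges. It takes a target $B>0$ and a positive integer $G$, and uses $\theta=B/G$. Each node carries a current job $j$ and levels $l_1,\dots,l_n$.

**Branching scheme**

*Step 1.* The root contains all start vectors and has $j=1$ and $l_1=\dots=l_n=0$. Apply step 2 to it.

*Step 2.* If $\sum_il_i=G$ or $j=n+1$, the node is a leaf. Otherwise go to step 3.

*Step 3.* Create two children. In the first, impose $f_j(x)<(l_j+1)\theta$ and increase $j$ by one. In the second, impose $f_j(x)\ge(l_j+1)\theta$ and increase $l_j$ by one. Apply step 2 to each.

The two conditions in step 3 have the form $x_j\le t$ and $x_j\ge t+1$ for an integer $t$, so every node is a region. As in [11], we count leaves by limiting the number of branches of each kind along a path.

**Theorem 4.2.** *Let $\rho>1$ and $G=\lceil9n/(\rho-1)^2\rceil$. Every $n$-job problem has a $\rho$-certificate of size at most $\binom{n+G}{G}$, obtained by binary branching on starting times. In particular, $n+1$ leaves suffice when $\rho\ge1+3\sqrt n$.*

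**Proof.** If $z=0$ the root suffices. Otherwise apply the scheme with $B=z/\rho$. A path ends when it has passed to a first child $n$ times or to a second child $G$ times. By Pascal's recurrence there are $\binom{n+G}{G}$ leaves.

A leaf $R$ with $\sum_il_i=G$ has $f(x)\ge G\theta=B$ throughout, so $w(R)\ge B$.

At any other leaf $R$ we have $f_j(x)<(l_j+1)\theta$ for every $j$. Suppose $w(R)<B$. Apply Lemma 4.1 to a balanced distribution of least cost on $R$, with $d'_j=d_j+l_j\theta$. Here $v\le w(R)<B$. Restoring the original due dates adds at most $\theta\sum_jl_j<B$ to the tardiness of the schedule obtained. Thus

$$z<B+3\sqrt{n\theta B}=B\big(1+3\sqrt{n/G}\big)\le\rho B=z,$$

a contradiction. ∎

## 5. Size of the enumeration tree

We now show that the exponent given by Theorem 4.2 is optimal up to a constant factor. We construct a block with a large family of schedules, such that any region containing a substantial fraction of the family has a small dual bound.

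For an integer $m\ge4$ let

$$\Delta=8m,\qquad D=m^2\Delta,\qquad A_h=\sum_{i=1}^h(\Delta-i),\qquad A=A_m .$$

Then $7m^2\le A\le8m^2$. The block has $7m-3$ jobs and length $T=D+A+(2m-1)\Delta$.

| Jobs | Process time $p$ | Due date |
|---|---|---|
| $2m$ large jobs | $4m^2\pm i$, for $1\le i\le m$ | $D+4m^2+m-p$ |
| pivot job | $\Delta$ | $D+2m+1$ |
| middle job $h$, $1\le h\le m$ | $\Delta-h$ | $D+A_h$ |
| $4m-4$ fillers | $4m\pm c$, for $1\le c\le2m-2$ | $T-p-1$ |

The process times are distinct, and due dates strictly increase as process times decrease. Also $p_j\le d_j$ and $d_j+p_j<T$ for all $j$. By Lemma 2.2(b) the empty order is closed.

Every $t\in[D+\Delta,D+A+\Delta)$ is overloaded. Indeed, if exactly $h$ middle jobs are due by $t$, then $P(t)\ge D+\Delta+A_h>t$. The overloaded times therefore have measure at least $7m^2$.

Join the two jobs of lengths $4m^2\pm i$ into *large bundle $i$*, of length $m\Delta$. Join the two jobs of lengths $4m\pm c$ into a *filler bundle* of length $\Delta$. As before, the two jobs of a bundle are processed consecutively, longer job first. Group the filler bundles into $m-1$ pairs, and label the members of each pair 0 and 1. Define

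$$\text{slot } i=[(i-1)m\Delta,\ im\Delta]\quad(1\le i\le m),\qquad I=[D+A,\ D+A+m\Delta].$$

For $i\in\{1,\dots,m\}$ and $\sigma\in\{0,1\}^{m-1}$, the *standard schedule* $S(i,\sigma)$ is as follows.

- Each large bundle $h\ne i$ occupies slot $h$.
- Slot $i$ holds the pivot, followed by bundle $\sigma_c$ of each pair $c$, in order of $c$.
- The middle jobs occupy $[D,D+A]$ in order of index.
- Large bundle $i$ occupies $I$.
- The remaining filler bundles follow $I$, in order of their pairs.

Only large bundle $i$ and the last filler bundle can be tardy. The first contributes at most $2(A+m\Delta)\le32m^2$. Every filler is due after $T-6m$, so the second contributes at most $12m$.

For a nonempty set $\mathcal S$ of schedules, let $H(\mathcal S)$ be the smallest region containing it. In this region each $x_j$ lies between the least and greatest starting times of $j$ in $\mathcal S$, and $j$ precedes $k$ whenever it does so in every member of $\mathcal S$.

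**Lemma 5.1.** *Let $\mathcal S$ consist of a fraction $2^{-\beta}$ of the standard schedules. Then*

$$w(H(\mathcal S))\le44m+\frac{32m^2\beta}{\log(m/2)}.\tag{5.1}$$

*If $\beta<\log(m/2)$, then moreover*

$$w(H(\mathcal S))\le44m+32m\beta.\tag{5.2}$$

**Proof.** If $\beta\ge\log(m/2)$, any single member of $\mathcal S$ proves (5.1). Assume then that $\beta<\log(m/2)$. It suffices to prove (5.2), which implies (5.1).

The set $\mathcal S$ contains more than a fraction $2/m$ of the standard schedules. So at least three values $i^-<i<i^+$ of the first index occur in it. Choose members $S^-$, $S$ and $S^+$ with these indices. Let $s$ be the number of coordinates of $\sigma$ which are constant on $\mathcal S$. Then $s\le\beta$.

In $S$, slot $i$ holds $m$ items of length $\Delta$. Call the pivot and the $s$ bundles belonging to constant coordinates *fixed*. Call the other $m-1-s$ items *free*. The same words will be used for their jobs. In every member of $\mathcal S$, a fixed item lies in the slot which holds the pivot. Each free item lies after $I$ in some member of $\mathcal S$.

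*The distribution.* An interval of length $m\Delta$ consists of $m$ cells of length $\Delta$, numbered from 0. To *spread* an ordered list of $\nu$ items over it, where $1\le\nu\le m$, draw $V$ uniformly from $[0,1)$ and put item $h$ in cell

$$\lfloor(h+V)m/\nu\rfloor,\qquad h=0,\dots,\nu-1 .$$

The items occupy distinct cells in their given order, and each cell receives load $\nu/m$.

Let $\varepsilon=(s+1)/m$ and modify $S$ in three ways.

- Spread the fixed items over slot $i$, in their order in $S$.
- Spread the free items, if any, over $I$, in their order in $S$.
- Put large bundle $i$ in slot $i$ with probability $1-\varepsilon$, and in $I$ otherwise.

The load is $\varepsilon+(1-\varepsilon)$ in slot $i$ and $(1-\varepsilon)+\varepsilon$ in $I$, and is unchanged elsewhere. The distribution is therefore balanced. The fixed and free jobs are on time, so its cost is at most

$$32m^2\varepsilon+12m=44m+32ms .$$

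It remains to show that every outcome lies in $H(\mathcal S)$.

*Windows.* A fixed job lies before slot $i$ in $S^-$ and after it in $S^+$. A free job lies before $I$ in $S$ and after $I$ in another member. The two positions of large bundle $i$ occur in $S$ and $S^+$. No other job has moved.

*Precedence constraints.* Every precedence constraint of $H(\mathcal S)$ holds in $S$. Suppose $j$ precedes $k$ in $S$, but $x_k<x_j+p_j$ in some outcome. Call a job *intermediate* if it lies between slot $i$ and $I$ in $S$. The order among the fixed jobs, among the free jobs and within large bundle $i$ is preserved, so there are only three cases.

1. Job $j$ is fixed and $k$ is in large bundle $i$. In $S^+$, job $k$ is in slot $i$ and $j$ is in slot $i^+$.
2. Job $j$ is intermediate and $k$ is in large bundle $i$. In $S^+$, job $k$ is in slot $i$ and $j$ lies after that slot.
3. Job $j$ is free, and $k$ is fixed, intermediate or in large bundle $i$. Some member of $\mathcal S$ has $j$ after $I$, and no member has $k$ after $I$.

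In each case $k$ precedes $j$ in some member of $\mathcal S$. The pair is therefore not a constraint of $H(\mathcal S)$. ∎

**Theorem 5.2.**

(a) *For $1\le\rho\le n/100$ there is an $n$-job problem with $T=O(n\rho^2)$ for which the size $N$ of every $\rho$-certificate satisfies*

$$\log N\ge\frac{n\log(6\rho)}{2000\,\rho^2}.$$

(b) *For $1\le\rho\le n/(100\log n)$ there is an $n$-job problem with $T=O(n^3)$ for which every $\rho$-certificate has size at least $\frac12\lfloor n/7\rfloor$.*

**Proof.** Take $m\ge4$ and $M\ge1$ with $7mM\le n$. Concatenate $M$ copies of the block. Append one-job blocks with $p=d=1$ until there are $n$ jobs. By Lemma 2.3, $z\ge7m^2M$.

Consider the schedules which process the blocks in order and use a standard schedule in each copy. By Lemma 2.2 they are consistent with every Emmons order. So a $\rho$-certificate of size $N$ has a region $R$ which contains at least a fraction $1/N$ of them.

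Let $\mathcal S_h$ be the set of standard schedules which these members of $R$ use in copy $h$. Let $2^{-\beta_h}$ be its fraction of all standard schedules. Then $1/N\le\prod_h2^{-\beta_h}$, that is,

$$\sum_{h=1}^M\beta_h\le\log N.\tag{5.3}$$

Choose any vector from each $H(\mathcal S_h)$, shift it to copy $h$, and leave the one-job blocks in place. We claim the result lies in $R$. The windows of $R$, and its precedence constraints within a copy, hold on $\mathcal S_h$ and hence on $H(\mathcal S_h)$. Any other precedence constraint of $R$ leads from an earlier block to a later one. It holds because each job stays within the interval of its block.

Combining balanced distributions on the sets $H(\mathcal S_h)$ now gives

$$\frac{7m^2M}{\rho}\le\frac z\rho\le w(R)\le\sum_{h=1}^Mw(H(\mathcal S_h)).\tag{5.4}$$

For (a), take $m=\lceil13\rho\rceil\le14\rho$ and $M=\lfloor n/(7m)\rfloor\ge n/(196\rho)$. By (5.1), (5.3) and (5.4),

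$$\frac{7m^2M}{\rho}\le44mM+\frac{32m^2\log N}{\log(m/2)} .$$

Since $m\ge13\rho$, the term $44mM$ is at most half of the left side. Hence

$$\log N\ge\frac{7M\log(m/2)}{64\rho}\ge\frac{n\log(6\rho)}{2000\,\rho^2}.$$

For (b), take $m=\lfloor n/7\rfloor$ and $M=1$. The hypothesis implies $n\ge28$. If $N<m/2$, then (5.2) applies, and (5.3) and (5.4) give

$$\rho\ge\frac{7m}{44+32\log N}>\frac n{100\log n},$$

a contradiction. ∎

**Theorem 5.3.** *The estimates (1.1) hold for all sufficiently large $n$, with absolute implied constants.*

**Proof.** The lower bounds are given by Theorem 5.2, since $4\sqrt n\le n/100$ for large $n$.

For $2\le\rho\le4\sqrt n$, the integer $G$ of Theorem 4.2 satisfies $9n/\rho^2\le G\le52n/\rho^2$. Hence

$$\log\binom{n+G}{G}\le G\log\big(e(1+n/G)\big)=O(n\log\rho/\rho^2).$$

For $\rho\ge4\sqrt n$, Theorem 4.2 gives $n+1$ leaves. ∎

Two observations help to place these results. The first is that the difficulty belongs to the bound rather than to the problems. Their data are polynomially bounded, so Lawler's algorithm [17] solves them in polynomial time. For fixed $\rho$, the process times in Theorem 5.2(a) are even bounded by a constant. Moreover, the standard schedules have value at most $35m^2M$, so the elementary bound of Lemma 2.3 is within a factor 5 of $z$ on these problems. For $\rho=5$, the dual bound needs exponentially many leaves to reach the same factor.

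The second concerns scope. Theorem 5.2 permits any branching on windows and precedence relations, including the branching at both ends of the schedule proposed in [12]. It does not cover dominance tests below the root, cutting planes, or the enlarged state spaces of [20]. Corollary 3.3 does cover the dominance test, for Fisher's own branching scheme. Whether a relation like (1.1) holds for the stronger relaxations of [20] is left open.

## References

[1] N. Bansal and K. Pruhs, "The geometry of scheduling", *SIAM Journal on Computing* 43 (2014).

[2] A. Basu, M. Conforti, M. Di Summa and H. Jiang, "Complexity of branch-and-bound and cutting planes in mixed-integer optimization", arXiv:2003.05023.

[3] J.G. Benadè and J.N. Hooker, "Optimization bounds from the branching dual", arXiv:1908.07584.

[4] R.D. Carr, L.K. Fleischer, V.J. Leung and C.A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems", *Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms* (2000).

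[5] M. Cheung, J. Mestre, D.B. Shmoys and J. Verschae, "A primal-dual approximation algorithm for min-sum single-machine scheduling problems", *SIAM Journal on Discrete Mathematics* 31 (2017).

[6] V. Chvátal, "Hard knapsack problems", *Operations Research* 28 (1980) 1402–1411.

[7] S.S. Dey, Y. Dubey and M. Molinaro, "Lower bounds on the size of general branch-and-bound trees", arXiv:2103.09807.

[8] S.S. Dey and P. Shah, "Lower bound on size of branch-and-bound trees for solving lot-sizing problem", arXiv:2112.03965.

[9] J. Du and J.Y.-T. Leung, "Minimizing total tardiness on one machine is NP-hard", *Mathematics of Operations Research* 15 (1990) 483–495.

[10] H. Emmons, "One-machine sequencing to minimize certain functions of job tardiness", *Operations Research* 17 (1969) 701–715.

[11] K.I. Encz, M. Mastrolilli and E. Vercesi, "Branch-and-bound algorithms as polynomial-time approximation schemes", arXiv:2504.15885.

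[12] M.L. Fisher, "A dual algorithm for the one-machine scheduling problem", *Mathematical Programming* 11 (1976) 229–251.

[13] A.M. Geoffrion, "Lagrangean relaxation for integer programming", *Mathematical Programming Study* 2 (1974) 82–114.

[14] M.X. Goemans, M. Queyranne, A.S. Schulz, M. Skutella and Y. Wang, "Single machine scheduling with release dates", *SIAM Journal on Discrete Mathematics* 15 (2002) 165–192.

[15] R.G. Jeroslow, "Trivial integer programs unsolvable by branch-and-bound", *Mathematical Programming* 6 (1974) 105–109.

[16] A. Kurpisz, S. Leppänen and M. Mastrolilli, "A Lasserre lower bound for the min-sum single machine scheduling problem", arXiv:1511.08644.

[17] E.L. Lawler, "A 'pseudopolynomial' algorithm for sequencing jobs to minimize total tardiness", *Annals of Discrete Mathematics* 1 (1977) 331–342.

[18] E.L. Lawler, "A fully polynomial approximation scheme for the total tardiness problem", *Operations Research Letters* 1 (1982) 207–208.

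[19] Y. Pan and L. Shi, "On the equivalence of the max-min transportation lower bound and the time-indexed lower bound for single-machine scheduling problems", *Mathematical Programming* 110 (2007) 543–559.

[20] S. Tanaka, S. Fujikuma and M. Araki, "An exact algorithm for single-machine scheduling without machine idle time", *Journal of Scheduling* 12 (2009) 575–593.
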